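\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathsf{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\GCP}{\mathrm{GCP}}
\newcommand{\ECP}{\mathrm{ECP}}

\begin{document}
\title{The Optimal Tradeoff Between Running Time and Error Exponents in Statistical Sequence Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the computation needed to attain a given error exponent in statistical sequence matching. In this problem, two databases with $M$ i.i.d. sequences in total are searched for pairs that have the same unknown distribution. Existing tests score all cross pairs and take time at least quadratic in $M$. When the number of matches is known, we show that there is no tradeoff: the optimal sequential mismatch exponent is attained in time almost linear in $M$. When the number of matches is unknown, we prove that the tradeoff is exactly that of a worst-case geometric problem. Suppose that the test must decide reliably whenever unmatched distributions are $\Gamma$ apart in generalized Jensen--Shannon divergence. The largest distribution-free false reject exponent attainable in time $M^t$, by fixed-length or sequential tests, equals the largest $\lambda$ for which the $\lambda$-versus-$\Gamma$ closest pair problem for this divergence can be solved in that time. For equal sequence lengths and $\Gamma\to0$, this is the tradeoff between time and approximation factor for Euclidean closest pair. Every exponent below the statistical limit $\Gamma$ is attainable in truly subquadratic time, whereas the limit itself requires quadratic time under the orthogonal vectors hypothesis. Under the same hypothesis, if the sequence lengths of the two databases have ratio $\alpha/\beta\geq1$, truly subquadratic tests lose a factor of order $\log(1+\alpha/\beta)$ in the exponent, and this order is tight.
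\end{abstract}

\section{Introduction}
Statistical sequence matching (SSM), introduced by Unnikrishnan~\cite{unni}, models the de-anonymization of user records. Two databases contain i.i.d. sequences with unknown distributions, and no distribution is repeated within a database. Two sequences from different databases are matched if their distributions agree. A test has to list the matched pairs. It may or may not be told their number, and its sample size may be fixed or chosen sequentially. Listing a wrong set is a mismatch, reporting no match when there is one is a false reject, and reporting a match when there is none is a false alarm.

The statistical side of the problem has been studied in depth. Fixed-length tests that are optimal in the generalized Neyman--Pearson sense were found in~\cite{unni,zhou24}. Under this criterion, which goes back to Gutman~\cite{gutman}, one error probability must decay at a prescribed exponential rate for \emph{all} generating distributions. The optimal exponent of sequential tests with a known number of matches was found in~\cite{zhou25}.

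Zhou~\cite{source} recently asked how performance trades off against computation. The four tests in~\cite{source} compute a score for every cross pair and then sort or threshold the scores. They are shown to be exponentially consistent under mild conditions, and converse results are left open. These tests still take quadratic time, which is the main obstacle for large databases. It was not known whether good exponents can be attained without comparing all pairs, or whether any exponent forces a test to be slow.

We answer both questions. Our converse results apply to arbitrary randomized algorithms, whether or not they use scoring functions.

\subsection{Main Contributions}
Let $M$ be the total number of sequences. Running times in this subsection omit factors $M^{o(1)}$ and factors polynomial in the sequence length.

We begin with a known number of matches. Theorem~\ref{thm:known} gives a deterministic sequential test that runs in time $M$, has bounded expected stopping time for all distributions, and attains the optimal exponent of every instance. The same idea turns any polynomial-time fixed-length test into one with expected time $M$ and no smaller exponent.

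Our main results concern an unknown number of matches. Let unmatched distributions be at least $\Gamma$ apart in generalized Jensen--Shannon (GJS) divergence. Theorem~\ref{thm:equiv} shows that the best distribution-free false reject exponent at time $M^t$ is determined exactly by the closest pair problem for this divergence. The equivalence is unconditional, loses nothing in $t$, and is the same for fixed-length and sequential tests. Below the resulting threshold, our tests reproduce the decisions of the quadratic-time tests of~\cite{source} except with superexponentially small probability, so they retain all three exponents.

Theorem~\ref{thm:eval} evaluates the threshold. For equal lengths it is governed by Euclidean closest pair; for example, the exponent $\Gamma/2$ is attained in time $M^{4/3}$. Under the orthogonal vectors hypothesis, the quadratic cost of the tests in~\cite{source} cannot be avoided at the exponent $\Gamma$. When the sequences of one database are much longer than those of the other, it cannot be avoided even at a small fraction of $\Gamma$.

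\subsection{Related Studies}
The test that minimizes the total GJS score over all matchings is a minimum-weight matching, and therefore runs in polynomial time~\cite{unni,naini}. It too needs all pairwise scores. The closest work on faster algorithms is that of Aamand \emph{et al.}~\cite{aamand23,aamand24}, who identify which of many \emph{known} distributions produced a sample. They trade sample size against query time at constant error probability, and their lower bound holds for a restricted class of data structures. We are not aware of an earlier characterization of error exponents under a running time constraint in SSM.

Several of our tools are known. We use the closest pair algorithm of~\cite{ar}, the hardness result and communication protocol of Rubinstein~\cite{rub}, and almost-linear time maximum flow~\cite{flow}. The Jensen--Shannon divergence is a squared Hilbert distance~\cite{ft}, and embeddings and hashing for it and related divergences appear in~\cite{akm,cefm}. Abdullah and Venkatasubramanian~\cite{av} showed that the asymmetry of a Bregman divergence makes near neighbor search harder, and related this to partial match. Our bound for unequal lengths has the same geometric source. We also borrow tests with two looks at the data~\cite{lj}, shifted grids~\cite{chan}, random Fourier features~\cite{rr}, and isolation by subsampling in the spirit of~\cite{vv}.

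\subsection{Organization for Rest of the Paper}
Section~\ref{sec:pf} defines the model. Sections~\ref{sec:known} and~\ref{sec:unknown} state the results for known and unknown number of matches, and Sections~\ref{sec:pk} and~\ref{sec:pu} prove them. Section~\ref{sec:conc} lists what remains open.

\section{Problem Formulation}\label{sec:pf}
\subsection*{Notation}
We write $[a]:=\{1,\ldots,a\}$. Logarithms are natural. The KL divergence, entropy and binary entropy are $D$, $H$ and $h$. We use two facts about types. Sequences of length $\ell$ over $[k]$ have at most $(\ell+1)^k$ types, and an i.i.d. sequence from $P$ has type $\Omega$ with probability at most $e^{-\ell D(\Omega\|P)}$.

\subsection{Case of Known Number of Matches}
\subsubsection{System Model}
Fix positive integers $\alpha\geq\beta$. An \emph{instance} consists of distinct distributions $P_1,\ldots,P_{M_1}$ and distinct distributions $Q_1,\ldots,Q_{M_2}$ on $[k]$, where $k\geq2$ and $M:=M_1+M_2\geq3$. Its set of matches is $\calA:=\{(i,j):P_i=Q_j\}$, and $K:=|\calA|$. A \emph{$K$-match} is a set of $K$ disjoint pairs in $[M_1]\times[M_2]$.

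By time $n$, one has observed $\alpha n$ symbols from each $P_i$ and $\beta n$ symbols from each $Q_j$, all independent. The types of these sequences are $\Omega_i$ and $\Psi_j$, with $n$ understood. A \emph{test} is a randomized algorithm on a word RAM. It receives $(M_1,M_2,k,N)$, and also $K\geq1$ if this is known. It reads the data up to a stopping time $\tau$ and outputs a set $\phi$ of pairs. The test is fixed-length if $\tau=N$.

\subsubsection{Performance Metric}
We consider the mismatch probability $\bbP\{\phi\neq\calA\}$, the constraint $\bbE[\tau]\leq N$, and the running time. Since running time is measured as a function of $M$, the error guarantees have to be uniform in $M$. Given a constant $C\geq12$, call $(M,k,N)$ \emph{$C$-admissible} if
\begin{align}
N\geq C(k\log M)^C.\label{adm}
\end{align}
In this range, union bounds over pairs and over types cost a factor $e^{o(N)}$, so the exponents of~\cite{source} keep their meaning. The range includes $N=M^{o(1)}$, where the power of $M$ dominates the running time.

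\subsection{Case of Unknown Number of Matches}
The GJS divergence is
\begin{align}
G(P,Q):=\min_V\big(\alpha D(P\|V)+\beta D(Q\|V)\big),\label{gjs}
\end{align}
where the minimum is attained at $V=(\alpha P+\beta Q)/(\alpha+\beta)$. For disjoint supports it takes its largest value $G_{\max}:=\alpha\log(1+\beta/\alpha)+\beta\log(1+\alpha/\beta)$. Fix $\Gamma\in(0,G_{\max})$. An instance is \emph{$\Gamma$-separated} if $G(P_i,Q_j)\geq\Gamma$ for all $(i,j)\notin\calA$.

\begin{definition}\label{def:ach}
Let $t\geq1$ and $\lambda>0$. The pair $(t,\lambda)$ is achievable at separation $\Gamma$ if for every $\varepsilon>0$ there are a test and a constant $C$ such that, for all $C$-admissible $(M,k,N)$:
\begin{itemize}
\item[(a)] on every instance with $\calA\neq\emptyset$, the false reject probability satisfies $\bbP\{\phi=\emptyset\}\leq e^{-N(\lambda-\varepsilon)}$;
\item[(b)] on every $\Gamma$-separated instance, $\bbP\{\phi\neq\calA\}\leq\varepsilon$, $\bbE[\tau]\leq N$, and the expected running time is at most $M^{t+\varepsilon}N^C$.
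\end{itemize}
Let $\lambda_{\rm s}(t,\Gamma)$ be the supremum of the achievable $\lambda$, or zero if there is none. Define $\lambda_{\rm f}(t,\Gamma)$ in the same way using fixed-length tests only.
\end{definition}
Condition (a) is a generalized Neyman--Pearson constraint. With threshold $\lambda<\Gamma$, both tests of~\cite{source} for an unknown number of matches satisfy the definition with $t=2$.

\section{Main Results for Known Number of Matches}\label{sec:known}
\subsection{Test Design and Asymptotic Intuition}
Let $\delta:=1/\lfloor N^{1/3}\rfloor$. A distribution $\Omega$ on $[k]$ lies in $k+1$ \emph{cells}, whose names are
\begin{align}
\bigg(l,\ \Big(\Big\lfloor\frac{\Omega(a)+l\delta}{(k+1)\delta}\Big\rfloor\Big)_{a\in[k]}\bigg),\qquad l=0,\ldots,k.
\end{align}
The \emph{cell graph} joins $i\in[M_1]$ to $j\in[M_2]$ if $\Omega_i$ and $\Psi_j$ share a cell. Matched sequences usually do so, and unmatched sequences very rarely do. The graph may have quadratically many edges, but the test in Algorithm~\ref{alg:known} never writes them down.

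\begin{algorithm}[h]
\caption{Sequential test with known number of matches}\label{alg:known}
\begin{algorithmic}[1]
\FOR{$n=N-1$ and then $n=N^2$}
\STATE Compute the types at time $n$ and their cells.
\STATE Build a unit-capacity network with arcs from a source to each $i$, from $i$ to the cells of $\Omega_i$, from the cells of $\Psi_j$ to $j$, and from each $j$ to a sink.
\STATE Find an integral maximum flow. If its value is at least $K$, stop and output the pairs on $K$ of its paths.
\ENDFOR
\STATE Output an arbitrary $K$-match.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Benchmarks and Discussions}
Define
\begin{align}
D^*(P,Q):=\min_V\big(\alpha D(V\|P)+\beta D(V\|Q)\big),\qquad
E_\calA:=\min_{\calB\neq\calA}\sum_{(i,j)\in\calB\setminus\calA}D^*(P_i,Q_j),
\end{align}
where $\calB$ ranges over $K$-matches. The function $D^*$ is $\beta$ times the R\'enyi divergence of order $\alpha/(\alpha+\beta)$. By~\cite[Theorem 1]{zhou25}, for a fixed instance with full supports, $E_\calA$ is the largest mismatch exponent among tests that are consistent and satisfy $\bbE[\tau]\leq N$ on all instances.

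\begin{theorem}\label{thm:known}
Fix $\varepsilon,\Delta>0$. Each of the following holds for some $C$ and all $C$-admissible $(M,k,N)$. The two error bounds refer to instances with $D^*(P_i,Q_j)\geq\Delta$ for all $(i,j)\notin\calA$. The other claims hold on every instance with $K$ matches.
\begin{enumerate}
\item Algorithm~\ref{alg:known} has worst-case running time at most $M^{1+\varepsilon}N^C$, satisfies $\bbE[\tau]\leq N$, and has
\begin{align}
\bbP\{\phi\neq\calA\}\leq e^{-(1-\varepsilon)NE_\calA}+e^{-N^{4/3}/4}.
\end{align}
\item Let $\Phi_0$ be a fixed-length test with running time polynomial in $(M,N)$. There is a fixed-length test with expected running time at most $M^{1+\varepsilon}N^C$ whose mismatch probability exceeds that of $\Phi_0$ by at most $e^{-(1-\varepsilon)NE_\calA}$.
\end{enumerate}
\end{theorem}
Section~\ref{sec:pk} contains the proof.

The tests do not depend on $(\varepsilon,\Delta)$, so Algorithm~\ref{alg:known} attains $E_\calA$ on every fixed instance. In part 2, one may take $\Phi_0$ to be the minimum-weight matching test, whose exponent is at most $E_\calA$~\cite[Section III-D]{zhou25}. Thus the exponent of exhaustive search is attained in almost-linear expected time.

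Part 1 also covers real-valued sequences. Quantize them with nested partitions that generate the Borel sets and whose size $k$ grows slowly enough for~\eqref{adm} to hold. The R\'enyi divergences of the quantized distributions converge to those of the original ones~\cite{veh}, so the exponent $E_\calA$ is again attained.

\section{Main Results for Unknown Number of Matches}\label{sec:unknown}
\subsection{Closest Pair Problems}
We use two decision problems. Each takes two lists with $M$ items in total, and the numbers in the input have $b$ bits.
\begin{itemize}
\item In $\GCP(\lambda,\Gamma)$, where $0\leq\lambda<\Gamma$, the items are rational distributions on $[k]$. The answer must be yes if $G(P,Q)\leq\lambda$ for some $P$ in the first list and $Q$ in the second. It must be no if $G(P,Q)\geq\Gamma$ for all such pairs.
\item In $\ECP(\gamma)$, where $0\leq\gamma<1$, the items are vectors in $\mathbb{Z}^k$, and a number $r>0$ is given. The answer must be yes if some cross pair has squared Euclidean distance at most $\gamma r$. It must be no if all cross pairs have squared distance at least $r$.
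\end{itemize}
A problem has \emph{time exponent $t$} if, for every $\varepsilon>0$, a randomized algorithm solves it with error probability at most $1/3$ in time $M^{t+\varepsilon}\poly(k,b)$. For $t\geq1$, put
\begin{align}
\Lambda(t,\Gamma)&:=\sup\{\lambda<\Gamma:\ \GCP(\lambda,\Gamma)\text{ has time exponent }t\},\\
\gamma(t)&:=\sup\{\gamma<1:\ \ECP(\gamma)\text{ has time exponent }t\}.
\end{align}
Andoni and Razenshteyn~\cite[Theorem 1.1]{ar} solve $c$-approximate Euclidean near neighbor search with preprocessing time $kM^{1+\rho+o(1)}$ and query time $kM^{\rho+o(1)}$, where $\rho=1/(2c^2-1)$. Letting $c^2\uparrow1/\gamma$ gives
\begin{align}
\gamma(t)\geq2-2/t,\qquad1\leq t\leq2.\label{lsh}
\end{align}
Better bounds are known for $t$ near two~\cite{acw}.

The \emph{orthogonal vectors hypothesis} (OVH) states that for every $\nu>0$ there is $c$ such that no randomized algorithm decides in time $O(M^{2-\nu})$ whether two lists of vectors in $\{0,1\}^{\lceil c\log M\rceil}$ contain an orthogonal cross pair. It follows from the randomized strong exponential time hypothesis~\cite{williams}. Rubinstein's reduction~\cite[Theorem 4.1 and its proof]{rub} shows that
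\begin{align}
\text{under OVH,}\quad\gamma(t)<1\text{ for every }t<2.\label{rubhard}
\end{align}

\subsection{Test Design and Asymptotic Intuition}
Call $G(\Omega_i,\Psi_j)$ the \emph{score} of $(i,j)$. The fixed-length test in~\cite[Algorithm 3]{source} outputs the pairs with score at most $\lambda$. The sequential test in~\cite[Algorithm 4]{source} has a second threshold $\lambda_1\in(0,\lambda]$. It stops at the first $n\geq N-1$ at which no score lies in $(\lambda_1,\lambda]$, and outputs the same list. It therefore suffices to compute this list quickly. We take thresholds that are rational multiples of $\log2$. Such thresholds are dense, and they can be compared exactly with a score in time $\poly(n)$ because $e^{nG(\Omega_i,\Psi_j)}$ is rational.

A decision algorithm can list close pairs by recursive subdivision of $[M_1]\times[M_2]$. This is too slow if the close pairs are scattered, and there can be of order $M$ of them. Algorithm~\ref{alg:list} first uses the cell graph to move almost all of them onto the diagonal. The remaining ones occupy only a few rows and columns.

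\begin{algorithm}[h]
\caption{Listing the pairs with score at most $\lambda$}\label{alg:list}
\begin{algorithmic}[1]
\REQUIRE The types at time $n$, an algorithm for $\GCP(\lambda,\Gamma')$ with $\lambda<\Gamma'<\Gamma$, and a time budget.
\STATE Go through the cells. In each, pair off unpaired sequences from different databases until this is no longer possible. Call the resulting set of pairs $\calD$.
\STATE Renumber the sequences so that $\calD=\{(1,1),\ldots,(|\calD|,|\calD|)\}$. Let $m$ be the least power of two with $m\geq\max\{M_1,M_2\}$.
\STATE Start with the block $[m]\times[m]$. Run the $\GCP$ algorithm on the types in a block $\Theta(N^2)$ times. Discard the block if the majority answer is no or if it contains no pair.
\STATE If a surviving block is a single pair, list it if its score is at most $\lambda$. Otherwise split it into four equal square blocks and treat each in the same way.
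\STATE Abort whenever the time budget is exceeded.
\end{algorithmic}
\end{algorithm}

Our fixed-length test outputs the list at $n=N$. Our sequential test computes the list for $n=N-1,\ldots,N^2$, and outputs it as soon as all its scores are at most $\lambda_1$ or $n=N^2$. After an abort, both tests stop and output $\{(1,1)\}$, so an abort never causes a false reject.

\subsection{Theoretical Benchmarks and Discussions}
\begin{theorem}\label{thm:equiv}
For every $t\geq1$ and $\Gamma\in(0,G_{\max})$,
\begin{align}
\lambda_{\rm f}(t,\Gamma)=\lambda_{\rm s}(t,\Gamma)=\Lambda(t,\Gamma).
\end{align}
Moreover, fix $\varepsilon>0$ and thresholds $0<\lambda_1\leq\lambda<\Lambda(t,\Gamma)$. For some $C$ and all $C$-admissible $(M,k,N)$, the two tests above have worst-case running time at most $M^{t+\varepsilon}N^C$ and satisfy (a) and (b). On every $\Gamma$-separated instance, their decisions agree with those of~\cite[Algorithms 3 and 4]{source}, respectively, except with probability at most $e^{-N^{4/3}/5}$.
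\end{theorem}
Sections~\ref{sec:ach} and~\ref{sec:conv} contain the proof.

The last statement transfers the mismatch and false alarm exponents of~\cite[Theorems 3 and 4]{source} to the faster tests. The converse allows sequential sampling and bounds only the expected time, so a test cannot escape it by being slow on rare data alone. Before announcing that there is no match, the test must exclude a matched pair whose types have drifted to score $\lambda$. This work has to be done on typical data. A test that knows $K$ can instead stop once it has found $K$ nearly identical pairs.

\begin{theorem}\label{thm:eval}
Let $t\geq1$ and $L:=\log(1+\alpha/\beta)$.
\begin{enumerate}
\item If $\alpha=\beta$, then $\Lambda(t,\Gamma)\geq\gamma(t)\Gamma$ for every $\Gamma$, and
\begin{align}
\lim_{\Gamma\to0}\frac{\Lambda(t,\Gamma)}{\Gamma}=\gamma(t).
\end{align}
\item For all $(\alpha,\beta,\Gamma)$, we have $\lim_{t\uparrow2}\Lambda(t,\Gamma)=\Lambda(2,\Gamma)=\Gamma$. Under OVH, $\Lambda(t,\Gamma)<\Gamma$ for every $t<2$.
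\item Under OVH, for every $t<2$ there is a constant $C_t$, independent of $(\alpha,\beta,\Gamma)$, such that for $\Gamma\leq\beta L/8$,
\begin{align}
\frac{\gamma(t)}{15}\cdot\frac{\Gamma}{L}\leq\Lambda(t,\Gamma)\leq C_t\,\frac{\Gamma}{L}.\label{loggap}
\end{align}
The lower bound does not need OVH. The upper bound limits the achievable exponent even if condition (a) is required only on $\Gamma$-separated instances.
\end{enumerate}
\end{theorem}
Section~\ref{sec:eval} contains the proof.

By part 1 and~\eqref{lsh}, for equal lengths the exponent $\gamma\Gamma$ is achievable with time exponent $2/(2-\gamma)$. Improving this for all $\Gamma$ is equivalent to improving the corresponding bound for Euclidean closest pair. Part 3 shows that the gap between quadratic and truly subquadratic tests is an unbounded factor.

The hard instances have alphabets of size $O(\log M)$ in part 2 and $\poly(\log M)$ in part 3. Some growth is necessary, since for fixed $k$ one can solve $\GCP$ in linear time by rounding to a finite net. The lower bounds also apply to tests for continuous sequences at the same GJS separation, because adding independent uniform noise on $(0,1)$ to each symbol produces densities with the same divergences.

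The same cost arises under the original criterion of~\cite{unni}, in which $K$ is known but the error guarantee is distribution-free.

\begin{corollary}\label{cor:rej}
Suppose that the test knows $K\geq1$ and may decline to answer. Replace (a) by the requirement that, on every instance, a wrong set is output with probability at most $e^{-N(\lambda-\varepsilon)}$. Count declining as an error in (b). Then the supremum of the achievable $\lambda$ is again $\Lambda(t,\Gamma)$.
\end{corollary}
Section~\ref{sec:cor} contains the proof.

\section{Proofs for Known Number of Matches}\label{sec:pk}
By~\eqref{adm}, $k\log M\leq N^{1/12}$, and increasing $C$ makes $N$ as large as needed. Below, $o(1)$ tends to zero as $N\to\infty$, uniformly over admissible $(M,k)$, instances, and times $n\in[N-1,N^2]$.

\subsection{Typical Sequences and Cells}
A sequence is \emph{typical} at time $n$ if its type is within $\delta/2$ of its distribution in every coordinate.

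\begin{lemma}\label{lem:typ}
For large $N$ and each $n\in[N-1,N^2]$, the following hold.
\begin{enumerate}
\item The probability that some sequence is atypical is at most $e^{-N^{1/3}/4}$, and at most $e^{-N^{4/3}/4}$ if $n=N^2$. The probability that at least $N$ sequences are atypical is at most $e^{-N^{4/3}/4}$.
\item Two typical matched sequences share a cell. Types that share a cell have total variation distance at most $2N^{-1/6}$.
\item A pair that shares a cell has score $o(1)$. A pair $(i,j)$ of typical sequences has score $G(P_i,Q_j)+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a given sequence is atypical with probability at most $p:=2ke^{-n\delta^2/2}$. For large $N$ we have $Mp\leq\exp(-nN^{-2/3}/3)$. By independence, $N$ or more sequences are atypical with probability at most $(Mp)^N$. This gives part 1.

Typical matched types differ by at most $\delta$ in each coordinate. The half-open interval between their $a$-th coordinates contains at most one multiple of $\delta$, so coordinate $a$ separates them for at most one shift $l$. There are $k$ coordinates and $k+1$ shifts, so they share a cell. Conversely, types in one cell have total variation distance at most $k(k+1)\delta/2\leq2N^{-1/6}$.

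Finally, $G(P,Q)=(\alpha+\beta)H(\frac{\alpha P+\beta Q}{\alpha+\beta})-\alpha H(P)-\beta H(Q)$. Moving a distribution by at most $u\leq1/2$ in total variation changes its entropy by at most $u\log k+h(u)$. This is $o(1)$ for $u=2N^{-1/6}$, which gives part 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}
The network has $(k+2)M$ arcs and is built by sorting cell names. It has an integral flow of value $K$ exactly when the cell graph contains a $K$-match. An integral maximum flow in a unit-capacity network with $s$ arcs can be found deterministically in time $s^{1+o(1)}$~\cite{flow}. This gives the running time.

If all sequences are typical, $\calA$ lies in the cell graph and the test stops. Hence $\bbE[\tau]\leq N-1+N^2e^{-N^{1/3}/4}\leq N$, and the last line of Algorithm~\ref{alg:known} is reached with probability at most $e^{-N^{4/3}/4}$.

Let $u:=2N^{-1/6}$. If $\Omega$ and $\Psi$ share a cell, their pointwise minimum has mass at least $1-u$. So there is a distribution $V$ with $\Omega\geq(1-u)V$ and $\Psi\geq(1-u)V$. Write $\Omega=(1-u)V+uW$. Since $H(\Omega)\leq(1-u)H(V)+uH(W)+h(u)$, we get $D(\Omega\|P)\geq(1-u)D(V\|P)-h(u)$ for every $P$. The same holds for $\Psi$, and therefore
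\begin{align}
\alpha D(\Omega\|P_i)+\beta D(\Psi\|Q_j)\geq(1-u)D^*(P_i,Q_j)-(\alpha+\beta)h(u).
\end{align}
There are $e^{o(n)}$ pairs of types, and $\log M=o(N)$. For $(i,j)\notin\calA$ we have $D^*(P_i,Q_j)\geq\Delta$, so for large $N$,
\begin{align}
\bbP\{\Omega_i\text{ and }\Psi_j\text{ share a cell}\}\leq M^{-4}e^{-(1-\varepsilon)ND^*(P_i,Q_j)}.
\end{align}
The pairs in a $K$-match $\calB$ are disjoint, so these events are independent over $\calB\setminus\calA$. A $K$-match with $|\calB\setminus\calA|=s$ is determined by the $s$ pairs added to $\calA$ and the $s$ pairs removed, so there are at most $M^{3s}$ of them. At any one time $n$, the cell graph thus contains a wrong $K$-match with probability at most
\begin{align}
\sum_{s\geq1}M^{3s}M^{-4s}e^{-(1-\varepsilon)NE_\calA}\leq\tfrac12e^{-(1-\varepsilon)NE_\calA}.\label{wrong}
\end{align}
Summing over the two looks proves part 1.

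For part 2, solve the flow problem at $n=N$. Output a $K$-match if one is found, and run $\Phi_0$ on the same data otherwise. The error bound follows from~\eqref{wrong}. The expected time spent in $\Phi_0$ is at most $e^{-N^{1/3}/4}\poly(M,N)=O(1)$.\hfill$\square$

\section{Proofs for Unknown Number of Matches}\label{sec:pu}
We can write $G(P,Q)=\sum_ag(P(a),Q(a))$, where
\begin{align}
g(p,q):=\alpha p\log\frac{(\alpha+\beta)p}{\alpha p+\beta q}+\beta q\log\frac{(\alpha+\beta)q}{\alpha p+\beta q}.
\end{align}
The function $g$ is nonnegative and homogeneous of degree one, with $g(p,p)=0$ and $g(0,q)=\beta Lq$.

\emph{Padding} with a rational weight $w\in(0,1)$ multiplies all distributions by $1-w$. It then puts mass $w$ on one new letter in the first list, and on a different new letter in the second. By homogeneity, it changes the divergence of each cross pair according to
\begin{align}
G\mapsto(1-w)G+wG_{\max}.\label{pad}
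\end{align}

\subsection{Proof of Theorem~\ref{thm:equiv} (Achievability)}\label{sec:ach}
Choose $\lambda'$ with $\lambda<\lambda'<\Lambda(t,\Gamma)$, and a rational $w>0$ with $(1-w)\lambda+wG_{\max}\leq\lambda'$. Then $\Gamma':=(\Gamma-wG_{\max})/(1-w)$ lies in $(\lambda,\Gamma)$. By~\eqref{pad}, $\GCP(\lambda,\Gamma')$ reduces to $\GCP(\lambda',\Gamma)$, so it has time exponent $t$.

Use the resulting algorithm in Algorithm~\ref{alg:list}, with enough repetitions that a majority vote violates the required answer with probability at most $e^{-N^2}$. There are at most $2m^2\leq8M^2$ blocks. So for any data, all votes are valid except with probability $8M^2e^{-N^2}$.

\begin{lemma}\label{lem:list}
There is a time budget $M^{t+\varepsilon}\poly(N)$ such that the following hold for large $N$ when all votes are valid. For any data, Algorithm~\ref{alg:list} either aborts or lists exactly the pairs with score at most $\lambda$. It does not abort if the instance is $\Gamma$-separated and fewer than $N$ sequences are atypical.
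\end{lemma}
\begin{proof}
A block containing a score at most $\lambda$ is never discarded, which proves the first claim.

For the second, call a pair \emph{near} if its score is less than $\Gamma'$. Let $\calS$ consist of the atypical sequences and their partners in $\calD$, so that $|\calS|\leq2N$. We claim that a near pair $(i,j)$ with neither member in $\calS$ belongs to $\calD$.

Both members are typical, so $G(P_i,Q_j)<\Gamma'+o(1)<\Gamma$ by Lemma~\ref{lem:typ}. Hence $(i,j)\in\calA$, and the two types share a cell. By the construction of $\calD$, at least one member is paired. Suppose that $(i,j')\in\calD$; the other case is symmetric. Since $i\notin\calS$, the sequence $j'$ is typical. As $i$ and $j'$ share a cell, $G(P_i,Q_{j'})=o(1)$, and so $(i,j')\in\calA$. The distributions in a database are distinct, so $j'=j$. This proves the claim.

Every near pair therefore lies on the diagonal or in one of at most $2N$ rows and columns. At depth $l$ of the recursion, the diagonal meets $2^l$ blocks, as does each row and each column. A block survives only if it contains a near pair, so at most $3N2^l$ blocks survive. Hence at most $6N2^l$ blocks are visited at depth $l$, and each contains at most $4M2^{-l}$ types. As $t\geq1$ and $\log M\leq N$, the total time is at most
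\begin{align}
\sum_{l=0}^{\log_2m}6N2^l\,(4M2^{-l})^{t+\varepsilon}\poly(N)\leq M^{t+\varepsilon}\poly(N).
\end{align}
The first two steps take time $M\poly(N)$.
\end{proof}

The algorithm is called at most $N^2$ times, so the budget gives the worst-case running time.

To verify (a), fix any instance and $(i,j)\in\calA$. By~\eqref{gjs}, $\alpha D(\Omega\|P_i)+\beta D(\Psi\|P_i)\geq G(\Omega,\Psi)$. Thus the score of $(i,j)$ exceeds $\lambda$ at time $n$ with probability at most $e^{-n(\lambda-o(1))}$. The output is empty only if this happens at some $n\in[N-1,N^2]$ or some vote is invalid. A union bound gives (a).

Now let the instance be $\Gamma$-separated. If all sequences are typical at time $n$, matched pairs have score $o(1)<\lambda_1$ and all other pairs have score greater than $\lambda$. By Lemmas~\ref{lem:typ} and~\ref{lem:list}, each test outputs $\calA$ at its first look except with probability $2e^{-N^{1/3}/4}$. Since $\tau\leq N^2$, this gives (b).

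Finally, the decisions can differ from those in~\cite{source} only if a vote is invalid, if at least $N$ sequences are atypical at some $n$, or if some sequence is atypical at $n=N^2$. These events have total probability at most $N^2(8M^2e^{-N^2}+2e^{-N^{4/3}/4})\leq e^{-N^{4/3}/5}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:equiv} (Converse)}\label{sec:conv}
Since $\lambda_{\rm f}\leq\lambda_{\rm s}$, it remains to show $\lambda_{\rm s}\leq\Lambda$. Let $(t,\lambda)$ be achievable and $0\leq\lambda_0<\lambda$. Choose a rational $\eta\in(0,1)$ with $(1+\eta)\lambda_0+3\eta\leq\lambda$. Take any $\varepsilon\leq\eta/8$, and a test and constant $C$ as in Definition~\ref{def:ach}. Put $n_0:=\lfloor(1+\eta)N\rfloor$ and define the event
\begin{align}
\calF:=\big\{\phi=\emptyset,\ \tau\leq n_0,\ \text{and the running time is at most }8\eta^{-1}M^{t+\varepsilon}N^C\big\}.
\end{align}

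\begin{lemma}\label{lem:conv}
Let $(M,k,N)$ be $C$-admissible, with $N$ larger than a constant depending on $(\alpha,\beta,\eta)$.
\begin{enumerate}
\item On a $\Gamma$-separated instance without matches, $\bbP\{\calF\}\geq\eta/4$.
\item On an instance with $G(P_i,Q_j)\leq\lambda_0$ for some $(i,j)$, $\bbP\{\calF\}\leq\eta/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, Markov's inequality gives $\bbP\{\tau>n_0\}\leq1/(1+\eta)\leq1-\eta/2$. By (b) and Markov's inequality, each of the other two conditions in $\calF$ fails with probability at most $\eta/8$.

In the second case, form the \emph{merged tuple} by replacing both $P_i$ and $Q_j$ with $R:=(\alpha P_i+\beta Q_j)/(\alpha+\beta)$. Let $\bbP'$ be its law. If the merged tuple is an instance, (a) gives
\begin{align}
\bbP'\{\calF\}\leq e^{-N(\lambda-\varepsilon)}.\label{merged}
\end{align}
Otherwise $R$ repeats a distribution within a database, and the merged tuple is a limit of instances whose only match is $(i,j)$. The event $\calF$ depends only on the coins of the test and the data up to time $n_0$, so its probability is continuous in the distributions. Hence~\eqref{merged} holds in this case too.

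Let $Z$ be the log-likelihood ratio of $\bbP$ to $\bbP'$ for the data up to time $n_0$. Under $\bbP$, it is a sum of $(\alpha+\beta)n_0$ independent terms and has mean $n_0G(P_i,Q_j)\leq(1+\eta)N\lambda_0$. The ratios $P_i/R$ and $Q_j/R$ are at most $1+\alpha/\beta$. So each term has second moment at most $v:=\sup_{0<x\leq1+\alpha/\beta}x\log^2x$. Let $z:=(1+\eta)N\lambda_0+\eta N$. Chebyshev's inequality and~\eqref{merged} give
\begin{align}
\bbP\{\calF\}\leq\bbP\{Z>z\}+e^z\,\bbP'\{\calF\}\leq\frac{2(\alpha+\beta)v}{\eta^2N}+e^{-\eta N}\leq\frac{\eta}{8}
\end{align}
for large $N$.
\end{proof}

We first deduce that $\lambda\leq\Gamma$. Choose $P_1,Q_1$ with $G(P_1,Q_1)=\Gamma$, and let $P_2$ be a point mass on a new letter. If $\lambda>\Gamma$, both parts of Lemma~\ref{lem:conv} apply to this instance with $\lambda_0=\Gamma$, which is a contradiction.

Now take an input of $\GCP(\lambda_0,\Gamma)$, where $\lambda_0<\lambda$. Remove repetitions within each list by sorting. If fewer than three items remain, answer directly. Otherwise regard the lists as an instance, and choose $N=\poly(k,\log M)$ large enough for Lemma~\ref{lem:conv}. Simulate the test on sequences drawn from the listed distributions, and cut the simulation off at the two limits in $\calF$. Each symbol can be drawn with negligible error in time $\poly(k,b,\log M)$.

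With $O(\eta^{-2})$ simulations we estimate $\bbP\{\calF\}$ to within less than $\eta/16$, with probability at least $2/3$. Answer yes if the estimate is below $3\eta/16$. By Lemma~\ref{lem:conv}, this solves $\GCP(\lambda_0,\Gamma)$ in time $M^{t+2\varepsilon}\poly(k,b)$. Since $\varepsilon$ can be arbitrarily small, $\Lambda(t,\Gamma)\geq\lambda_0$. Let $\lambda_0\uparrow\lambda$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rej}}\label{sec:cor}
For achievability, run Algorithm~\ref{alg:list} at $n=N$. Output the list if there is no abort and it has exactly $K$ pairs, and decline otherwise. A wrong output must omit a matched pair. This has probability at most $Me^{-N(\lambda-o(1))}+8M^2e^{-N^2}$ on every instance. Condition (b) holds as before.

For the converse, add to each database a sequence with index $0$, generated by the point mass on one common new letter. Tell the test that $K=1$, and replace $\phi=\emptyset$ in $\calF$ by $\phi=\{(0,0)\}$. A $\Gamma$-separated instance without matches becomes a $\Gamma$-separated instance whose only match is $(0,0)$, so part 1 of Lemma~\ref{lem:conv} holds. The merged tuple is still a limit of instances whose only match is $(i,j)$. On these, $\{(0,0)\}$ is a wrong output, so~\eqref{merged} and part 2 hold. The rest of Section~\ref{sec:conv} is unchanged.\hfill$\square$

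\subsection{Proof of Theorem~\ref{thm:eval}}\label{sec:eval}
\subsubsection{From Distributions to Vectors}
For nonnegative vectors $x,y\in\mathbb{R}^k$, define
\begin{align}
J(x,y):=\sum_{a}\Big(x_a\log\frac{2x_a}{x_a+y_a}+y_a\log\frac{2y_a}{x_a+y_a}\Big)=\frac12\sum_a\int_0^\infty\Big(\frac{e^{-sx_a}-e^{-sy_a}}{s}\Big)^2{\rm d}s.\label{hilbert}
\end{align}
The identity follows from integration by parts and Frullani's integral. For entries in $[0,\alpha]$, each integrand is at most $s^{-2}$. It is also $\alpha^3$-Lipschitz in $s$, since it equals $(\int_{x_a}^{y_a}e^{-sz}{\rm d}z)^2$.

Fix $\eta>0$. Truncate the integrals at $s=k/\eta$, replace them by Riemann sums with $\poly(k)$ nodes, and round the coordinates $e^{-sx_a}/s$ after weighting. This maps each $x$, in polynomial time, to an integer vector of dimension $\poly(k)$. After a common scaling, squared distances are within $\eta$ of $J$. Consequently, for constants $0\leq A<B$ with $A/B<\gamma(t)$, we can distinguish ``some cross pair has $J\leq A$'' from ``all cross pairs have $J\geq B$'' with time exponent $t$. We use this three times.

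First, if $\alpha=\beta$, then $G=\beta J$. Hence $\Lambda(t,\Gamma)\geq\gamma(t)\Gamma$.

Second, in general $J(\alpha P,\beta Q)=G(P,Q)+J_0$, where $J_0:=\alpha\log\frac{2\alpha}{\alpha+\beta}+\beta\log\frac{2\beta}{\alpha+\beta}\geq0$. For $\lambda<\Gamma$, the ratio $(\lambda+J_0)/(\Gamma+J_0)$ is less than one. By~\eqref{lsh}, it is less than $\gamma(t)$ for some $t<2$. This proves the first statement of part 2.

Third, the lower bound in~\eqref{loggap} follows from
\begin{align}
\beta J(P,Q)\leq G(P,Q)\leq15\beta L\,J(P,Q).\label{compare}
\end{align}
The left inequality follows from~\eqref{gjs} and $\alpha\geq\beta$. For the right one, consider a letter with masses $(p,q)\neq(0,0)$, and let $\chi:=(p-q)^2/(p+q)$. By Pinsker's inequality, the letter contributes at least $\chi/2$ to $J$. With $d(x\|y):=x\log(x/y)-x+y$, we have $g(p,q)=\min_{y>0}(\alpha d(p\|y)+\beta d(q\|y))$. If $q\leq4p$, this gives
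\begin{align}
g(p,q)\leq\beta d(q\|p)\leq\beta(q-p)^2/p\leq5\beta\chi.
\end{align}
If $q>4p$, the first term of $g$ is nonpositive, so $g(p,q)\leq\beta Lq\leq\frac{20}{9}\beta L\chi$. Since $L\geq\log2$, both bounds are at most $15\beta L\chi/2$, which proves~\eqref{compare}.

\subsubsection{From Vectors to Distributions}
We show that, for all $(\alpha,\beta)$,
\begin{align}
\limsup_{\Gamma\to0}\frac{\Lambda(t,\Gamma)}{\Gamma}\leq\gamma(t),\label{limsup}
\end{align}
which completes part 1. Fix $0<\gamma<\gamma'<1$. It suffices to reduce $\ECP(\gamma)$ to $\GCP(\gamma'\Gamma,\Gamma)$ for every sufficiently small $\Gamma$.

Let $\psi(x):=1-e^{-\sigma^2x/2}$. Choose $\sigma>0$ and then $\eta\in(0,\psi(1))$ so small that
\begin{align}
\frac{\psi(\gamma)+\eta}{\psi(1)-\eta}<\gamma'.\label{slack}
\end{align}
Draw $s=O(\eta^{-2}\log M)$ independent Gaussian vectors $\omega_l$ with mean zero and covariance $(\sigma^2/r)I$. For an input vector $x$, let $z(x)\in[-1,1]^{2s}$ list the values $\cos\langle\omega_l,x\rangle$ and $\sin\langle\omega_l,x\rangle$. Then
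\begin{align}
W(x,y):=\frac{\|z(x)-z(y)\|^2}{2s}=\frac1s\sum_{l=1}^s\big(1-\cos\langle\omega_l,x-y\rangle\big)
\end{align}
has mean $\psi(\|x-y\|^2/r)$. By Hoeffding's inequality, with probability $0.99$ it is within $\eta/2$ of its mean for all pairs. Working with polynomially many bits and rounding $z(x)$ to rationals in $[-1,1]$ adds an error of at most $\eta/2$.

For a rational $a\in(0,1)$, define a distribution on $[2s]\times\{+,-\}$ by $P_x(l,\pm):=(1\pm az_l(x))/(4s)$. Let $f(u):=\log2-h((1+u)/2)$. Then $G(P_x,P_y)$ is the average over $l\in[2s]$ of
\begin{align}
\alpha f(u)+\beta f(u')-(\alpha+\beta)f\Big(\frac{\alpha u+\beta u'}{\alpha+\beta}\Big),\qquad u=az_l(x),\quad u'=az_l(y).
\end{align}
On $[-a,a]$ we have $1\leq f''\leq1/(1-a^2)$. With $\kappa:=\alpha\beta/(2(\alpha+\beta))$, it follows that
\begin{align}
\kappa a^2W(x,y)\leq G(P_x,P_y)\leq\frac{\kappa a^2W(x,y)}{1-a^2}.
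\end{align}
Choose $a$ with $\Gamma\leq\kappa a^2(\psi(1)-\eta)\leq(1+\Gamma)\Gamma$, so that $a\to0$ as $\Gamma\to0$. Pairs at squared distance at least $r$ then have $G\geq\Gamma$. By~\eqref{slack}, pairs at squared distance at most $\gamma r$ have $G\leq\gamma'\Gamma$ when $\Gamma$ is small. This proves~\eqref{limsup}.

To complete part 2, suppose that $\Lambda(t,\Gamma)=\Gamma$ for some $\Gamma$ and some $t<2$. Take any $0<\lambda'<\Gamma'<\Gamma$. There is a rational $w\in(0,1)$ with
\begin{align}
(1-w)\lambda'+wG_{\max}<\Gamma\leq(1-w)\Gamma'+wG_{\max}.
\end{align}
By~\eqref{pad}, $\GCP(\lambda',\Gamma')$ has time exponent $t$. So $\Lambda(t,\Gamma')=\Gamma'$ for all $\Gamma'<\Gamma$. Then~\eqref{limsup} gives $\gamma(t)=1$, which contradicts~\eqref{rubhard}.

\subsubsection{Upper Bound for Unequal Lengths}
We use the following result~\cite[Theorem 3.1]{rub}. Alice and Bob each hold a vector in $\{0,1\}^d$. For every $T\in[2,d]$, there is a computationally efficient protocol in which Merlin sends Alice $O(d\log T/T)$ bits, Alice and Bob toss $O(\log d)$ common coins, Bob sends Alice $O(T\log T)$ bits, and Alice accepts or rejects. If the vectors are orthogonal, some message of Merlin makes Alice accept for all coins. Otherwise, for every message, she accepts with probability at most $1/2$.

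Let $\nu:=(2-t)/4$, take $c$ from OVH for this $\nu$, and let $d=\lceil c\log M\rceil$. Choose the constant $T$ so that Merlin has $O(M^\nu)$ possible messages. Bob then has a constant number $S$ of possible messages, depending only on $t$, and the coins have $U=\poly(\log M)$ outcomes. Put $C_t:=16\log(2S)$ and $\lambda_0:=C_t\Gamma/L$. Suppose that some $\lambda>\lambda_0$ is achievable, with (a) required only on $\Gamma$-separated instances. We show that OVH fails. By Theorem~\ref{thm:equiv}, this also proves the upper bound in~\eqref{loggap}.

\emph{Construction.} Since $\Gamma\leq\beta L/8$, there is a rational $w\leq1$ with $8\Gamma\leq w\beta L\leq16\Gamma$. Give the $i$-th vector of the first list a set of letters, called its tag. The tags have equal size, and any two have at most half of their letters in common. For example, use the graphs of distinct polynomials of degree less than $\lceil\log_2M\rceil$ over a prime field of size between $2\lceil\log_2M\rceil$ and $4\lceil\log_2M\rceil$.

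Fix a message of Merlin. The alphabet is the disjoint union of one common letter, the set $[U]\times[S]$, and the tag letters. Every distribution has mass $1-w$ on the common letter.
\begin{itemize}
\item $Q_j$ has mass $w/U$ on each $(u,s)$ such that Bob, holding the $j$-th vector of the second list, sends $s$ on coins $u$.
\item $P_i$ has mass $w/(2US)$ on each $(u,s)$ accepted by Alice when she holds the $i$-th vector of the first list. Its remaining mass, at least $w/2$, is uniform on the $i$-th tag.
\end{itemize}
Remove repetitions among the $Q_j$. Since $g\geq0$ and $g(0,q)=\beta Lq$, any two distributions satisfy
\begin{align}
G(P,Q)\geq\beta L\,Q(\{a:P(a)=0\}).\label{support}
\end{align}
For a non-orthogonal pair, $Q_j$ has mass at least $w/2$ outside the support of $P_i$, so $G(P_i,Q_j)\geq\Gamma$. If no pair is orthogonal, every message of Merlin thus gives a $\Gamma$-separated instance without matches, and $\bbP\{\calF\}\geq\eta/4$ by Lemma~\ref{lem:conv}.

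Suppose instead that exactly one pair $(i,j)$ is orthogonal, and that Merlin's message makes Alice always accept this pair. Taking $V=P_i$ in~\eqref{gjs} gives
\begin{align}
G(P_i,Q_j)\leq\beta D(Q_j\|P_i)=w\beta\log(2S)\leq\lambda_0.
\end{align}
We check that the merged tuple is a $\Gamma$-separated instance. The mixture $R$ has the same support as $P_i$, so $G(R,Q_{j'})\geq\Gamma$ for $j'\neq j$ by~\eqref{support}. For $i'\neq i$, the tags ensure that $P_i$ has mass at least $w/4$ outside the support of $P_{i'}$. Since $R\geq P_i/2$,~\eqref{support} gives $G(P_{i'},R)\geq w\beta L/8\geq\Gamma$. In particular, $R$ repeats no other distribution. The proof of Lemma~\ref{lem:conv} therefore uses (a) only on a $\Gamma$-separated instance, and gives $\bbP\{\calF\}\leq\eta/8$.

As in Section~\ref{sec:conv}, estimate $\bbP\{\calF\}$ for every message of Merlin, now with $O(\eta^{-2}\log M)$ simulations each and with $\varepsilon\leq\nu$. This distinguishes inputs with no orthogonal pair from inputs with exactly one. The error probability is at most $1/M$ and the time is $M^{t+2\nu}\poly(\log M)$.

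\emph{Isolation.} It remains to handle inputs with several orthogonal pairs. For each $p\in\{1/2,1/4,\ldots\}$ with $p\geq1/(4M)$, draw one subsample of each list by keeping every vector independently with probability $p$. Run the procedure above on all $O(\log^2M)$ combinations of a subsample of the first list and a subsample of the second, solving combinations with fewer than three vectors directly.

Of any $s\in[M]$ vectors, exactly one is kept with probability at least $sp(1-sp)\geq1/8$ at the rate $p$ with $1/4<sp\leq1/2$. Apply this to the vectors of the first list that have an orthogonal partner, and then to the partners of the one that is kept. If the input has an orthogonal pair, some combination has exactly one with probability at least $1/64$. If the input has none, no combination has any. A constant number of repetitions thus decides the orthogonal vectors problem in time $M^{t+2\nu}\poly(\log M)=O(M^{2-\nu})$, contrary to OVH.\hfill$\square$

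\section{Conclusion}\label{sec:conc}
We characterized the computational cost of error exponents in statistical sequence matching. With a known number of matches, the optimal sequential exponent costs almost-linear time. A distribution-free exponent, whether for false rejects with an unknown number of matches or for mismatches when the test may decline, costs exactly as much as a closest pair problem. Under OVH, quadratic time is necessary at the statistical limit, and truly subquadratic tests lose a factor logarithmic in the ratio of the sequence lengths.

Three questions remain. First, the equivalences are unconditional, but the function $\gamma(t)$ is not known exactly. Second, for equal lengths our converse uses the false reject guarantee on instances that are not $\Gamma$-separated. We removed this requirement only in part 3 of Theorem~\ref{thm:eval}. Third, we did not optimize the polynomial dependence on $N$ or the range~\eqref{adm}. Sequences that are shorter than the alphabet size, and sources with memory, may exhibit different tradeoffs.

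\end{document}
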